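# Which waveforms can a cross coupled controller generate? Realizability and design via harmonic power balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which periodic waveforms the cross coupled controller can generate, to arbitrary accuracy, as locally exponentially stable limit cycles, when its linear network is passive and of arbitrary order. The plant may be nonlinear. We assume that its forced response to the waveform is exponentially stable, and that the waveform does not saturate the transistors at all times. A necessary condition is that the transistors supply, at every harmonic, at least the power absorbed by the plant. We prove that the strict form of this condition is sufficient for waveforms with finitely many harmonics, and for Lipschitz waveforms that never saturate the transistors. For nonlinear plants we allow an arbitrarily small rescaling of the transistor characteristic. With the same allowance, the realizable waveforms are exactly the limits of these. The results are illustrated on a DC motor.

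## I. Introduction

The cross coupled pair, XCP, is a saturating negative resistance made of two transistors. Che, Chaffey and Forni [1] proposed to use it as an analog controller for rhythmic tasks such as locomotion. The XCP is loaded by a linear network $C$ and connected to a plant through a physical port. Using dominance theory [2], they certify oscillations for linear passive plants and for RLC and RC networks. They leave open the extension to nonlinear plants and the use of larger networks to obtain specific patterns.

In this paper we address both questions. A passive linear network can neither generate power nor move it between frequencies. Hence the XCP must cover the consumption of the plant at each harmonic separately. Our main result is that this is the only obstruction, up to the boundary case of equality, for waveforms with finitely many harmonics and for non-saturating Lipschitz waveforms. In particular, *local orbital stability imposes no further restriction*. We require the forced response of the plant to be exponentially stable and the XCP not to be permanently saturated. For nonlinear plants we allow an arbitrarily small rescaling of the XCP characteristic.

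Existing methods for waveform synthesis have more freedom in the hardware. The constructions in [3], [4] design a nonlinear vector field around the target. The recent method of [5] adds the scaled and delayed outputs of several relay oscillators, one per harmonic. With a fixed nonlinearity, harmonic balance gives approximate designs [6], [7], while dissipativity and dominance certify oscillations without assigning their shape [8], [9]. In microwave engineering, Kurokawa's criterion and its extensions [10], [11] test the stability of a given circuit. We are not aware of an earlier characterization of the stable waveforms of one fixed active device with a passive network.

The difficulty is stability. The waveform fixes the impedance of $C$ at its harmonics, and the resulting orbit may have many unstable modes. These must be removed while preserving both the prescribed impedances and passivity. We reduce this problem to finding a path of passive impedances along which one determinant stays positive. The sign condition is akin to parity interlacing [12] and to the odd number condition of delayed feedback [13]. We then show that the path can always be found, after a small perturbation of the waveform, by using one auxiliary high harmonic. Its role resembles that of the unstable controller mode in [14], although here the added network is passive.

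Section II presents the model and the main theorem. Section III derives the path criterion. Section IV shows that harmonic balance is generically nondegenerate, and Section V constructs the path. Section VI completes the proof and compares the result with dominant designs. Section VII treats the DC motor of [1], and Section VIII concludes.

## II. The cross coupled controller and its waveforms

### A. Model

We use the XCP characteristic of [1]. For transistor gain $k_n$ and tail current $I$, let $K=\sqrt{k_nI}$, $V_s=\sqrt{2I/k_n}$ and

$$
\varphi(v)=\begin{cases}Kv\sqrt{1-v^2/(2V_s^2)},&|v|\le V_s,\\ I\,\mathrm{sgn}(v),&\text{otherwise.}\end{cases}\tag{1}
$$

The slope $\varphi'$ is Lipschitz, positive on $(-V_s,V_s)$, and vanishes linearly at $\pm V_s$. The plant is driven by the differential voltage $\Delta V$ and draws the current $y$. The closed loop reads

$$
\dot x=f(x,\Delta V),\qquad y=h(x),\qquad \Delta V=C(s)\big(\beta\varphi(\Delta V)-2y\big),\tag{2}
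$$

with $f$ and $h$ continuously differentiable. For $\beta=1$ and a linear plant $P(s)$, this is the Lur'e system of [1], with linear part $G=C/(1+2PC)$.

The factor $\beta$ corresponds to multiplying both $k_n$ and $I$ by $\beta$. Its nominal value is $1$, and an arbitrarily small change of $\beta$ is called *trimming*. We call $C$ *passive* if it is real rational, strictly proper and positive real. It is then the impedance of an RLC network [15]. Stability refers to a minimal realization of $C$.

**Definition 1.** A *motion* consists of a frequency $\omega>0$, a nonconstant continuous $2\pi$-periodic waveform $v(\theta)$ with $\min|v|<V_s$, and a $2\pi$-periodic solution $\bar x$ of $\omega\bar x'=f(\bar x,v)$ whose variational equation is exponentially stable. ⌟

For a stable linear plant, every such pair $(\omega,v)$ defines a motion.

**Definition 2.** A motion is *realizable* if, for every $\delta>0$, there are a passive $C$ and a $\beta$ with $|\beta-1|<\delta$ such that (2) has a locally exponentially orbitally stable solution, of period $2\pi/\tilde\omega$, with

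$$
|\tilde\omega-\omega|+|\Delta V(t)-v(\tilde\omega t)|+|x(t)-\bar x(\tilde\omega t)|<\delta\quad\text{for all }t.\qquad ⌟
$$

We write $u_k$ for the Fourier coefficients of $u$, $\langle u,w\rangle$ for the mean of $uw$, and $\|\cdot\|$ for the associated norm. $E_N$ is the space of real trigonometric polynomials of degree at most $N$, simply called polynomials, and $\Pi_N$ is the projection onto it. $H_M$ is the span of $\cos M\theta$ and $\sin M\theta$, identified with $\mathbb C$ through $u\mapsto u_M$.

By the implicit function theorem, every $u$ uniformly close to $v$ has a unique periodic response $x[u]$ close to $\bar x$, and this is again a motion. We refer to it by its waveform $u$. The current into the network and its derivative with respect to $u$ are

$$
F(u)=\beta\varphi(u)-2h(x[u]),\qquad Jw=\beta\varphi'(u)w-2Lw .
$$

Here $L$ is an integral operator with bounded kernel, hence compact on $L^2$. For a linear plant it is the Fourier multiplier $P(jk\omega)$. The operator $J$ is norm continuous in $(u,\beta)$. Since $F$ commutes with time shifts, a polynomial $u$ satisfies

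$$
Ju'=F(u)'.\tag{3}
$$

Let $\kappa>0$ be the mean of $\beta\varphi'(v)$. Denote the blocks of $J$ on $E_N\oplus H_M$ by $J_N,J_{EH},J_{HE},J_{HH}$. Compactness of $L$ and the Riemann–Lebesgue lemma give, for fixed $N$,

$$
J_{EH}\to0,\qquad J_{HE}\to0,\qquad J_{HH}\to\kappa\,\mathrm{Id}\qquad\text{as }M\to\infty.\tag{4}
$$

### B. Realizable waveforms

Up to a positive factor, the net power available at harmonic $k$ is

$$
W_k(u)=\Re\big(\overline{u_k}\,F(u)_k\big).
$$

We call $u$ *powered* if $W_k(u)>0$ for every $k$ with $u_k\ne0$.

**Theorem 1 (Harmonic power criterion).** Consider a motion with waveform $v$, and the nominal value $\beta=1$.

1. If the motion is realizable, then $W_k(v)\ge0$ for all $k$.
2. Suppose that $v$ is powered, and that $v$ is either a polynomial or a Lipschitz function with $\max|v|<V_s$. Then the motion is realizable. For a linear plant no trimming is needed.
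3. In general, the motion is realizable if and only if it is a limit of polynomial motions that are powered for factors $\beta$ tending to $1$. Here frequencies converge, and waveforms and plant states converge uniformly. ⌟

The proof is completed in Section VI.

## III. Control design for orbital stability

A vector $c\in Z_N:=\mathbb R\times\mathbb C^N$ acts on $E_N$ by $(cu)_k=c_ku_k$, where $c_{-k}=\overline{c_k}$. Let $Z_N^+$ be the set where all $\Re c_k>0$, and let $\mathbf 1=(1,\dots,1)$.

We call $v\in E_N$ *full* if it is powered and $v_0,\dots,v_N$ are all nonzero. This is an open condition on $(v,\beta)$. For a full $v$ define

$$
c^*_k=\frac{v_k}{F(v)_k},\qquad d(c)=\det(\mathrm{Id}-cJ_N),
$$

with $J$ evaluated at $v$. Then $c^*\in Z_N^+$ lists the impedances required by harmonic balance. By (3), $d(c^*)=0$.

**Theorem 2 (Path criterion).** Fix $\beta$ and let $v\in E_N$ be full. Suppose that there is a smooth path $\gamma:[0,1]\to Z_N$ such that

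1. $\gamma(\tau)=\tau\mathbf 1$ near $\tau=0$, $\gamma(1)=c^*$, and $\gamma(\tau)\in Z_N^+$ for $\tau>0$;
2. $\psi:=d\circ\gamma$ is positive on $[0,1)$, and $\psi'(1)\ne0$.

Then the motion can be realized to any accuracy with this $\beta$. ⌟

*Proof. The network.* Write $\gamma(\tau)=\tau\mathbf1+\tau^3g(\tau)$. Replace $g$ by a $C^1$-close algebraic polynomial with the same value at $1$. The positivity conditions and the simple zero of $\psi$ persist. Let $\gamma_{-k}$ be the polynomial whose coefficients are conjugate to those of $\gamma_k$.

We map the right half plane into a thin neighborhood of $[0,1]$, a device familiar from [16]. Let

$$
r(\sigma)=\frac1m\sum_{l=1}^m\frac1{1+2^l\sigma}.
$$

For $\Re\sigma\ge0$, each summand lies in the disk $|z-\frac12|\le\frac12$ and has positive real part. Its imaginary part is bounded in modulus by $\min(2^l|\sigma|,2^{-l}|\sigma|^{-1})$. Therefore

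$$
\Re r\ge|r|^2>0,\qquad|\Im r|\le4/m .
$$

Moreover $r=1$ only at $\sigma=0$, and $r'(0)\ne0$.

For large $m$, the only zero of $\psi(r(\sigma))$ in $\Re\sigma\ge0$ is thus a simple zero at $0$. Also $\Re\gamma_k(r(\sigma))>0$ in this half plane. For small $|r|$ this follows from $\Re\gamma_k(r)\ge|r|^2-O(|r|^3)$. The other values of $r$ are close to a compact subinterval of $(0,1]$, on which $\Re\gamma_k>0$. Hence

$$
C(s)=\sum_{|k|\le N}\gamma_k\Big(r\Big(\frac{s-jk\omega}{\varepsilon}\Big)\Big)\tag{5}
$$

is stable and passive for every $\varepsilon>0$.

*The averaged system.* Let $(A_k,b_k,\ell_k)$ be minimal realizations of $\gamma_k\circ r$, conjugate for $\pm k$. Each $A_k$ is Hurwitz. With $i=\beta\varphi(\Delta V)-2y$, a minimal realization of (5) is

$$
\dot\zeta_k=jk\omega\zeta_k+\varepsilon(A_k\zeta_k+b_ki),\qquad\Delta V=\sum_k\ell_k\zeta_k,\qquad\zeta_{-k}=\overline{\zeta_k}.
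$$

Define

$$
v_\zeta=\sum_k\ell_k\zeta_ke^{jk\theta},\qquad(\Omega\zeta)_k=jk\zeta_k,\qquad\Psi(\zeta)_k=A_k\zeta_k+b_kF(v_\zeta)_k .
$$

The point $\zeta^*_k=-A_k^{-1}b_kF(v)_k$ satisfies $v_{\zeta^*}=v$ and $\Psi(\zeta^*)=0$. The characteristic polynomial of $\partial\Psi(\zeta^*)$ is $\psi(r(\sigma))\prod_k\det(\sigma-A_k)$. So zero is an algebraically simple eigenvalue, and all the others have negative real part. By shift invariance, the zero eigenvector is $\Omega\zeta^*\neq0$.

*The orbit.* We apply the classical averaging argument [17]. Let $T=2\pi/\omega$. By variation of constants, the flow of (2) over the time $T+\varepsilon\nu/\omega$ has the form

$$
(\zeta,x)\mapsto(\zeta+\varepsilon U,\;X),
$$

where $U$ and $X$ are $C^1$ in $(\zeta,x,\nu,\varepsilon)$. At $\varepsilon=0$, the eigenvalues of $X_x$ are inside the unit disk. The equation $X=x$ then gives $x=x[v_\zeta](0)$, and there $U=T\Psi(\zeta)+\nu\Omega\zeta$.

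Restrict $\zeta$ to a hyperplane through $\zeta^*$ transverse to $\Omega\zeta^*$. Since the zero eigenvalue is simple, the implicit function theorem solves $U=0$, $X=x$ for $(\zeta,x,\nu)$ when $\varepsilon$ is small. The resulting periodic orbit tends to the given motion as $\varepsilon\to0$.

Among its Floquet multipliers, $\dim x$ tend to the eigenvalues of $X_x$. The others have the form $1+\varepsilon\mu$, where

$$
\det\begin{pmatrix}U_\zeta-\mu&U_x\\X_\zeta&X_x-1-\varepsilon\mu\end{pmatrix}=0 .
$$

This determinant tends to $\det(X_x-1)\det(T\partial\Psi(\zeta^*)-\mu)$, so $\dim\zeta$ of its roots tend to the eigenvalues of $T\partial\Psi(\zeta^*)$. For small $\varepsilon>0$, all multipliers but one are therefore inside the unit disk. The remaining one is the trivial multiplier. ∎

## IV. Nondegeneracy of harmonic balance

Theorem 2 requires $\nabla d(c^*)\neq0$. We obtain this by a small perturbation, in three steps. The first switches on the missing harmonics.

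**Proposition 1.** Let $v$ be a powered polynomial motion. For every sufficiently large $N$, there are full elements of $E_N$ arbitrarily close to $v$, after trimming. No trimming is needed for a linear plant.

*Proof.* By (4) and continuity, there is a $k_0$ such that $J_{HH}$ has positive definite symmetric part for all $M\ge k_0$ and all $(u,\beta)$ near the given pair. The function $\varphi''(v)$ is defined except at finitely many points, and is nonzero on an interval. Choose $n$ with $\varphi''(v)_n\ne0$. Take $N\geq\deg v$ so large that every $0\le k<k_0$ equals $n+l-l'$ for some $l,l'\in[k_0,N]$.

We add the missing harmonics one at a time. Each perturbation is small enough to preserve the strict inequalities already obtained. If $F_k\ne0$ at the current waveform, setting $u_k=\epsilon F_k$ gives $W_k>0$ for small $\epsilon>0$. If $F_k=0$ and $k\ge k_0$, setting $u_k=\epsilon$ gives $W_k>0$ by the choice of $k_0$. This fills $[k_0,N]$.

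Now let $k<k_0$ be missing. By dominated convergence, $u\mapsto\varphi(u)_k$ is $C^2$ near $v$ in $E_N$. Its complexified second derivative along $e^{jl\theta},e^{-jl'\theta}$ is $\varphi''(u)_n\ne0$. A small change of the harmonics $l,l'$ therefore makes $\varphi(u)_k\ne0$. Then $F_k\ne0$ after trimming, and automatically for a linear plant since $u_k=0$. The harmonic can now be added as before. ∎

The second step concerns the XCP alone. For $u\in E_N$ define $\Lambda(u):E_N\to E_N$ by

$$
(\Lambda(u)w)_k=\varphi(u)_k\,w_k-u_k\,(\varphi'(u)w)_k .
$$

Its kernel contains $u'$. Call a smooth $u$ *regular* if $\min|u|<V_s$ and $u'\ne0$ wherever $|u|=V_s$.

**Proposition 2.** Let $v$ be a regular polynomial. For every sufficiently large $N$, a dense set of $u$ in a neighborhood of $v$ in $E_N$ satisfies

$$
\operatorname{rank}\Lambda(u)=2N,\qquad\varphi(u)_k\ne0\ \text{ for all }k\in\mathbb Z.\tag{6}
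$$

*Proof.* On the regular elements of $E_N$, the times where $|u|=V_s$ are analytic functions of $u$. Hence so are $\varphi(u)_k$ and $\Lambda(u)$. By Baire's theorem, it is enough to verify each of the countably many conditions in (6) somewhere in the connected component of $v$.

The *word* of a regular function is the cyclic sequence of its signs on the arcs where $|u|>V_s$. Two regular functions with the same word are joined by a path of regular functions: match their crossing times by an isotopy of the circle, then interpolate linearly. For large $N$, the image of this compact path under $\Pi_N$ is still regular.

It therefore suffices to find, for each word, a continuous one-parameter family of regular polynomials of bounded degree along which each condition in (6) eventually holds, for every fixed large $N$. Write $a=\varphi'(u)$.

*Case 1: the empty word.* Take $u=b+2\rho\cos\theta$ with $\rho\downarrow0$. Here $b>0$ is small and no derivative of $\varphi$ vanishes at $b$. For $k\ge0$ we have $\varphi(u)_k\sim\varphi^{(k)}(b)\rho^k/k!\ne0$.

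A null vector $w$ of $\Lambda(u)$ has $w_k=0$ for $k\ge2$. After subtracting a multiple of $u'$, it is a variation of $(b,\rho)$ annihilated by the derivative of

$$
\Big(\frac{\varphi(u)_0}{b},\frac{\varphi(u)_1}{\rho}\Big)=\Big(\frac{\varphi(b)+\varphi''(b)\rho^2}{b},\ \varphi'(b)+\frac{\varphi'''(b)\rho^2}{2}\Big)+O(\rho^4).
$$

Write $\varphi(b)=Kb-\alpha b^3+O(b^5)$, with $\alpha>0$. The Jacobian determinant in $(b,\rho^2)$ at $\rho=0$ is $-30\alpha^2b+O(b^3)\ne0$. Thus the kernel is spanned by $u'$.

*Case 2: $n\ge1$ equal signs.* By oddness, assume they are positive. With $\mu\downarrow0$, take

$$
u=V_s+1-\cos n\theta-\mu\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2-\mu^2 .
$$

This function dips below $V_s$ exactly $n$ times. The dip at $0$ has depth of order $\mu$ and width of order $\mu^{1/2}$. The others have depth $\mu^2$ and width of order $\mu$.

The mean $m$ of $I-\varphi(u)$ has exact order $\mu^{5/2}$. We have $\varphi(u)_0\to I$ and $\varphi(u)_k\sim-m$ for $k\ne0$. The contribution $A$ of the main dip to the mean of $a$ has exact order $\mu^{3/2}$, and the other dips contribute $O(\mu^3)$.

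Suppose the kernel has dimension at least two along a sequence $\mu\to0$. Choose null vectors with $\|w\|=1$ and $w'(0)=0$. On the main dip $w=w(0)+O(\mu)$, so

$$
(aw)_k=Aw(0)(1+o(1))+O(m).
$$

Since $u_n=-\frac12$, row $n$ of $\Lambda(u)w=0$ gives $(aw)_n=O(m)$. Hence $w(0)=O(\mu)$, and $(aw)_k=O(m)$ for all $|k|\le N$. The other rows then give $w_k\to0$ for $k\ne\pm n$. A limit of $w$ is a unit vector of $H_n$ with $w(0)=w'(0)=0$, which is impossible.

*Case 3: both signs occur.* Divide the circle into arcs labeled by the word. Let $S=\pm I$ be the corresponding step function. Call the endpoints $t_i$ where $S$ jumps, with jump $2I\epsilon_i$, and $s_q$ where it does not. Choose the endpoints generically. Then all $S_k\ne0$, and the differences $t_l-t_i$, $l\neq i$, are distinct modulo $2\pi$ from each other and from every $s_q-t_{i'}$.

Let $\mathcal P$ be the space of polynomials in $E_n$ that vanish at each $t_i$ and vanish doubly at each $s_q$. For large $n$ it contains

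$$
p^0=\pm\prod_i\sin\frac{\theta-t_i}2\prod_q\sin^2\frac{\theta-s_q}2,
$$

which we take with the sign of $S$. Every $p\in\mathcal P$ near $p^0$ has the same zeros, multiplicities and signs. For $p\in E_n$ define $g$ by $g_k=p_k/S_k$. Then $p$ is the normalized convolution of $g$ and $S$, and

$$
p'=\frac I\pi\sum_i\epsilon_i\,g(\cdot-t_i).\tag{7}
$$

We claim that $p\in\mathcal P$ can be chosen near $p^0$ so that the system

$$
\sum_{i\ne l}\epsilon_i\,g(t_l-t_i)(\xi_i-\xi_l)=0\quad\text{for all }l\tag{8}
$$

has only constant solutions $\xi$. As functionals of $g$, the conditions defining $\mathcal P$ are measures with no atoms at the points $t_l-t_i$. No nontrivial combination of evaluations at these points lies in their span. For large $n$, some $p\in\mathcal P$ therefore has $\epsilon_ig(t_l-t_i)=1$ for all $l\neq i$. For this $p$, (8) has only constant solutions. A minor of (8) of size one less than the number of jumps is thus a nonzero polynomial function on $\mathcal P$, and the claim follows.

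Choose a polynomial $\chi$ with $\chi(s_q)=V_s\operatorname{sgn}S(s_q)$ and $\chi'(s_q)=0$. Take

$$
u=\lambda p+(1-1/\lambda)\chi,\qquad\lambda\to\infty .
$$

For large $\lambda$, $u$ is regular with the required word, and $\varphi(u)\to S$ in $L^1$. Near $s_q$, the unsaturated interval has length $O(1/\lambda)$, and $a=O(1/\lambda)$ on it. Consequently $\lambda a\to\sum_i2I|p'(t_i)|^{-1}\delta_{t_i}$ as measures.

So $\Lambda(u)$ converges, and a null vector of the limit satisfies

$$
w=\frac I\pi\sum_i\epsilon_i\xi_i\,g(\cdot-t_i),\qquad\xi_i=\frac{w(t_i)}{p'(t_i)} .
$$

Evaluating at $t_l$ and using (7) gives (8). Thus $w$ is a multiple of $p'$, and $\Lambda(u)$ has rank $2N$ for large $\lambda$. ∎

The third step restores the plant.

**Proposition 3.** Arbitrarily close to any powered polynomial motion there is, after trimming, a regular full $v$ in some $E_N$ with $\nabla d(c^*)\ne0$ and $F(v)_k\ne0$ for all $k\in\mathbb Z$. No trimming is needed for a linear plant.

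*Proof.* Scale the waveform slightly to make it regular. The function $\varphi'(v)$ is nonconstant. Take $N$ large enough for Propositions 1 and 2, and such that $\varphi'(v)_k\ne0$ for some $1\le k\le N$. These propositions give a nearby regular full $v$ that satisfies (6).

The operator $w\mapsto(F(v)_kw_k-v_k(Jw)_k)_k$ is affine in $\beta$, with leading coefficient $\Lambda(v)$. Therefore, outside a countable set of values of $\beta$:

- $\mathrm{Id}-c^*J_N$ has rank $2N$;
- all $F(v)_k$ are nonzero;
- $(Jw)_0\ne0$ for some $w\in E_N$ of zero mean.

For a linear plant all three hold without changing $\beta$, because $L$ is diagonal and cancels from the operator above.

Let $z$ span the left kernel of $\mathrm{Id}-c^*J_N$. The derivative of $d$ at $c^*$ along $e$ is a fixed nonzero multiple of $\langle z,eJ_Nv'\rangle$. By (3), $eJ_Nv'$ ranges over all elements of $E_N$ of zero mean. If $\nabla d(c^*)=0$, then $z$ is constant, so $w_0=c_0^*(Jw)_0$ for all $w\in E_N$. This contradicts the third property. ∎

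## V. Stabilization through an auxiliary harmonic

A path from $c^*$ to $0$ in $Z_N^+$ may cross regions where $d<0$. We pass through them by making the contribution of one high harmonic change sign at the same time.

**Theorem 3.** Arbitrarily close to any powered polynomial motion there is, after trimming, a full polynomial that satisfies the hypotheses of Theorem 2. No trimming is needed for a linear plant. ⌟

*Proof.* Start from $v\in E_N$ given by Proposition 3. We use twice the fact that an algebraic set of codimension at least two does not disconnect a connected open set.

*Step 1: a preliminary path.* Choose $e\in Z_N$ so that the segment from $c^*$ to $c^1=c^*+e$ lies in $Z_N^+$, and $\partial_ed>0$ on it. Pass to admittances $Y=1/c\in Z_N^+$. The determinant

$$
D(Y)=\det(Y-J_N)
$$

has the sign of $d(c)$. It has degree one in each of the variables $Y_k$, $|k|\le N$, which are coordinates on the complexification of $Z_N$. Hence $D$ is square-free, and the set $\{D=0,\ \nabla D=0\}$ has codimension at least two. Outside this set, $Y-J_N$ has corank at most one.

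Fix $R>\|J\|+1$, and join $1/c^1$ to $R\mathbf 1$ in $Z_N^+$ while avoiding this set. On a connected open neighborhood $\mathcal O\subset Z_N^+$ of the path, the second smallest singular value of $Y-J_N$ exceeds some $2\varsigma>0$. By (4), choose $M>N+1$ with

$$
\|J_{HH}-\kappa\|+\|J_{HE}\|\,\|J_{EH}\|/\varsigma<\kappa/2.\tag{9}
$$

Keep the numbers $\kappa$ and $\varsigma$ fixed. Under small perturbations of $J$, (9) persists and the singular value stays above $\varsigma$.

*Step 2: a generic coupling.* Write $Y-J$ in the basis $e^{jk\theta}$. Let $\Theta(Y)$ be its minor with rows $\{-N,\dots,N,M\}$ and columns $\{-N,\dots,N,-M\}$. We perturb $v$ so that the zero set of the complex valued function $\Theta$ has codimension at least two in $Z_N$.

Let $\mathcal R(J)$ be the resultant of $t\mapsto\Theta(t\mathbf 1)$ and the polynomial with conjugate coefficients, both of formal degree $2N+1$. It is a homogeneous polynomial in the real and imaginary parts of the entries of $J$.

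Suppose $\mathcal R(J)\ne0$. Then the top degree part of $\Theta$ is the nonzero monomial $-J_{M,-M}\prod_kY_k$. Every nonconstant factor of $\Theta$ has a monomial top degree part, so it is nonconstant on the line $t\mathbf 1$. Thus $\Theta$ and $\overline\Theta$ have no common factor, which gives the required codimension.

For multiplication by a real function $a$, the entries are $a_{k-l}$, and $\mathcal R$ is a polynomial function of $\Pi_{2M}a$. This function is not identically zero. Indeed, take $a_{\pm1}=a_{\pm(M+N)}=1$, $a_{\pm2M}=\pm j$, and all other coefficients zero. Then $\Theta(t\mathbf1)=-j\det(t-B)\pm1$ for a real tridiagonal matrix $B$, and this has no root in common with its conjugate.

The map $u\mapsto\Pi_{2M}\varphi'(u)$ is analytic near $v$ in $E_{N'}$, with derivative $\eta\mapsto\Pi_{2M}(\varphi''(v)\eta)$. The derivative is onto for large $N'\ge M$. Otherwise a nonzero element of $E_{2M}$ would be orthogonal to $\varphi''(v)\eta$ for all polynomials $\eta$, and so would vanish on an interval. Hence $\mathcal R(\varphi'(v+\eta))\ne0$ for a dense set of small $\eta\in E_{N'}$.

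Choose such an $\eta$, arbitrarily small, in the open cone

$$
\Re\big(\overline{\eta_k}F(v)_k\big)>\tfrac12|\eta_k|\,|F(v)_k|,\qquad N<k\le N'.
$$

Then $\tilde v=v+\eta$ is full in $E_{N'}$, and its impedance vector $\tilde c^*$ is arbitrarily close to $(c^*,0)$. By homogeneity, $\mathcal R(\beta\varphi'(\tilde v)-2L)$ is a nonzero polynomial in $\beta$, so it is nonzero after trimming. For a linear plant, $L$ only translates the variable $Y$ in $\Theta$, and the codimension statement holds without trimming.

From now on $J$, $D$ and $\Theta$ refer to $\tilde v$. Choose a path $Y(\tau)$, $0\le\tau\le1$, in $\mathcal O\setminus\{\Theta=0\}$, with endpoints close to $1/c^1$ and $R\mathbf 1$. At both endpoints $D>0$.

*Step 3: the auxiliary admittance.* Give harmonic $M$ the admittance $z\in\mathbb C$, and let

$$
D_M(Y,z)=\det\begin{pmatrix}Y-J_N&-J_{EH}\\-J_{HE}&z-J_{HH}\end{pmatrix}.
$$

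When $D(Y)\ne0$, the real linear map $Q=J_{HH}+J_{HE}(Y-J_N)^{-1}J_{EH}$ has the form $Q\xi=q_1\xi+q_2\bar\xi$. Schur's formula gives $D_M=D\,(|z-q_1|^2-|q_2|^2)$ and $\Theta=-Dq_2$. By continuity, for every $Y$,

$$
D_M=D|z|^2+(\text{a real affine function of }z),\qquad\tfrac14|\nabla_zD_M|^2=D\,D_M+|\Theta|^2.\tag{10}
$$

We claim that, for every $Y\in\mathcal O$, $D_M(Y,\cdot)$ has a zero in the disk $|z-\kappa|\le\kappa/2$. If $D(Y)\ne0$, then $(Y-J_N)^{-1}$ has norm at most $1/\varsigma$ on a hyperplane. Since $H_M$ has dimension two, some $\xi\ne0$ has $J_{EH}\xi$ in this hyperplane. By (9), $z=(Q\xi)/\xi$ is the required zero. The case $D(Y)=0$ follows by density and compactness.

Along the path $\Theta\ne0$, so by (10) the gradient does not vanish at this zero. Therefore

$$
\mathcal F_\tau=\{z:\ \Re z>0,\ D_M(Y(\tau),z)>0\}
$$

is nonempty for every $\tau$. It is also connected: it is convex if $D\le0$, and it is a half plane minus a closed disk if $D>0$.

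The set $\{(\tau,z):z\in\mathcal F_\tau\}$ is open in $[0,1]\times\mathbb C$ and has nonempty connected fibers. It is therefore path connected. Both end fibers contain all large positive $z$.

*Step 4: assembling the path.* Let $\tilde d$ be the determinant associated with $\tilde v$ on $Z_{N'}$. Return to impedances, with $c_M=1/z$ and $c_k=0$ for the other $k>N$. Step 3 gives a path with $\tilde d>0$ from a point near $(c^1,0)$ to a point near $(\mathbf 1/R,0)$. Adding a small positive multiple of $\mathbf 1$ moves it into $Z_{N'}^+$.

One end lies in the convex set $\max_k|c_k|<1/\|J\|$, where $\tilde d>0$, and can be joined there to the ray $\tau\mathbf 1$. The other end can be joined to $\tilde c^*+(e,0)$, since both points are near $(c^1,0)$. Finally, $\tilde d(\tilde c^*)=0$ by (3), and by continuity $\tilde d$ has positive derivative along the segment from $\tilde c^*$ to $\tilde c^*+(e,0)$. Concatenating and smoothing gives the required path. ∎

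## VI. Waveform control with passive networks

Sections III to V give the following design procedure for a powered polynomial.

1. Perturb the waveform and compute the harmonic impedances $c^*$.
2. Join $c^*$ to zero by a path with $d>0$, using the auxiliary harmonic.
3. Build the network (5), with $m$ large and then $\varepsilon$ small.

### A. Proof of Theorem 1

*Statement 1.* Consider a periodic solution of (2) with waveform $u$ and frequency $\tilde\omega$. If $jk\tilde\omega$ is a pole of $C$, then $F(u)_k=0$ by controllability. Otherwise $u_k=C(jk\tilde\omega)F(u)_k$. In both cases $W_k(u)\ge0$. This inequality passes to the limit in Definition 2.

*Statement 2.* For polynomials, combine Theorems 2 and 3. Now let $v$ be powered and Lipschitz, with $\max|v|<V_s$, and not a polynomial. It suffices to approximate it uniformly by powered polynomials. Truncation alone may violate the inequalities of the small high harmonics, so we correct it.

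The slope $\varphi'(v)$ is bounded below by a positive constant, and $L$ is compact. Hence there are $N_0$ and $\alpha,\alpha'>0$ such that, on a uniform ball around $v$,

$$
\|J\|\le\alpha',\qquad\langle\eta,J\eta\rangle\ge\alpha\|\eta\|^2\quad\text{for }\eta\perp E_{N_0}.
$$

Let $v^N=\Pi_Nv$ and $\rho=2\alpha'\|v-v^N\|/\alpha$. Then $v^N\to v$ uniformly and $\rho=O(1/N)$. Consider the compact convex set

$$
\mathcal K=\Big\{\eta=\sum_{N_0<|k|\le N}\mu_kv_ke^{jk\theta}:\ \mu_k=\mu_{-k}\ge0,\ \|\eta\|\le\rho\Big\}.
$$

Its elements satisfy $\max|\eta|\le\sqrt{2N+1}\,\rho\to0$.

A variational inequality for a continuous map on a compact convex subset of a Euclidean space has a solution [18]. So there is an $\eta\in\mathcal K$ with

$$
\langle F(v^N+\eta)-F(v),\ \hat\eta-\eta\rangle\ge0\quad\text{for all }\hat\eta\in\mathcal K .
$$

Taking $\hat\eta=0$ gives $\alpha\|\eta\|^2\le\alpha'\|v-v^N\|\,\|\eta\|$, so $\|\eta\|\le\rho/2$. We may therefore form $\hat\eta$ by increasing any single $\mu_k$. This gives

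$$
W_k(v^N+\eta)\ge(1+\mu_k)W_k(v),\qquad N_0<k\le N .
$$

The finitely many strict inequalities with $k\le N_0$ persist by continuity, and no new harmonic is created. Thus $v^N+\eta$ is powered for large $N$.

*Statement 3.* Sufficiency follows from Statement 2, applied to each approximating motion with its own $\beta$.

For necessity we use a Galerkin argument as in [19]. Take a stable cycle from Definition 2 with $\delta$ small. Replacing $C(s)$ by $C(s+\epsilon)$ perturbs the cycle slightly, and makes $C$ stable with $\Re C>0$ on the imaginary axis. The cycle solves $u=C_\omega F(u,\omega)$ in the space of continuous periodic functions. Here $C_\omega$ is the multiplier $C(jk\omega)$, and the frequency is treated as an unknown.

Add a phase condition. The linearization in $(u,\omega)$ is then Fredholm of index zero. It is injective because the Floquet multiplier $1$ is algebraically simple, so it is invertible.

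Both $C(jk\omega)$ and its $\omega$-derivative are $O(1/|k|)$. By Cauchy–Schwarz, $\Pi_NC_\omega\to C_\omega$ in operator norm, together with the $\omega$-derivative. The equations $u=\Pi_NC_\omega F(u,\omega)$ therefore have solutions converging to the cycle. These are polynomials, and they are powered because $W_k=|F_k|^2\,\Re C(jk\omega)$ for $|k|\le N$. ∎

### B. Consequences

**Corollary 1.** Let the plant be linear and stable, with $\Re P(j\nu)>0$ for all real $\nu$. Consider a motion whose waveform $v$ is a polynomial, or is Lipschitz with $\max|v|<V_s$. It is realizable if and only if

$$
\Re\big(\overline{v_k}\,\varphi(v)_k\big)\ \ge\ 2\,\Re P(jk\omega)\,|v_k|^2\qquad\text{for all }k.\tag{11}
$$

No trimming is needed if (11) is strict whenever $v_k\ne0$.

*Proof.* Condition (11) says that $W_k(v)\ge0$. If it holds, then $v$ is powered for every $\beta>1$. Apply Theorem 1. ∎

**Corollary 2.** For any plant in (2), consider a polynomial motion with plant current $y$. Let $v_{\min}$ be the smallest nonzero $|v_k|$. The motion is realizable whenever

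$$
I\ge\frac{k_n\max|v|^3}{2v_{\min}},\qquad\sqrt{k_nI}>4\max_{v_k\ne0}\frac{|y_k|}{|v_k|}.
$$

Consequently every motion can be generated to any fixed accuracy with a sufficiently large tail current, after trimming.

*Proof.* The first bound gives $|v|\le V_s$, and then

$$
|\varphi(v)-Kv|\le K|v|^3/(2V_s^2).\tag{12}
$$

By the same bound, the right side is at most $Kv_{\min}/2$. Hence $W_k\ge|v_k|(K|v_k|/2-2|y_k|)>0$ whenever $v_k\ne0$. The last claim follows by polynomial approximation. ∎

The next proposition shows that dominant designs with a single equilibrium, as in [1], cannot reach this class of waveforms, whatever the order of $C$. The planar projection in its proof is due to Smith [20].

**Proposition 4.** Let the plant be linear and let the linear part of the loop be asymptotically stable. Suppose that the loop is strictly $2$-dominant with rate $\lambda>0$, in the sense of [1, Definition 1], and that the origin is its only equilibrium. Then every periodic orbit, of minimal period $T$, satisfies $\Delta V(t+T/2)=-\Delta V(t)$.

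*Proof.* Since $\varphi$ is bounded, there is a compact global attractor $\mathcal A$. It is the decreasing intersection of the forward images of a large ellipsoid, so it has the Čech cohomology of a point. Integrate the dominance inequality from $t=-\infty$. This shows that its quadratic form is negative on differences of distinct points of $\mathcal A$. The projection $\Pi$ onto the negative eigenplane is therefore injective on $\mathcal A$. By Alexander duality, $\Pi\mathcal A$ has connected complement.

For a periodic orbit $\Gamma$, the set $\Pi\mathcal A$ thus contains the disk bounded by $\Pi\Gamma$. This disk is invariant under the projected flow, so it contains an equilibrium, which must be the origin. The Jordan curves $\Pi\Gamma$ and $-\Pi\Gamma$ both enclose the origin and have the same maximal distance from it. Hence they meet. Since $\varphi$ is odd, $-\Gamma$ is an orbit, and so $-\Gamma=\Gamma$. The sign change acts on $\Gamma$ as a time shift of order two, which is $T/2$. ∎

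Local stability in Theorem 1 cannot in general be replaced by almost global stability. In the setting of Corollary 1, take $v=b+A\cos\theta$ with $V_s<b<A$. This is powered when the load is light. Every sufficiently accurate realization $u$ has $V_s<u_0=G(0)\beta\varphi(u)_0\le G(0)\beta I$. Therefore $\Delta V=G(0)\beta I$ is a saturated equilibrium. It is asymptotically stable because $G$ is stable.

## VII. Example: Waveform control of a DC motor

The motor in [1] has admittance

$$
P(s)=\Big(0.5s+2+\frac{0.01}{0.02s+0.2}\Big)^{-1},
$$

so $0<2\Re P(j\nu)\le1$ for all $\nu$. We keep the values $k_n=5$ and $I=2$ used there, which give $K=\sqrt{10}$ and $V_s^2=0.8$. The conclusions below hold at every frequency $\omega$.

*An asymmetric stroke.* Let $v=0.4\cos\theta+0.2\cos2\theta$, which ranges from $-0.3$ to $0.6$. The mean of $|v|^3$ is at most $0.06$. By (12), $|\varphi(v)_k-Kv_k|\le0.0375K$. Hence $\varphi(v)_k/v_k\ge0.625K>1$ for $k=1,2$, and the waveform is realizable without trimming. The designs covered by Proposition 4 cannot approximate it, since their oscillations have $\max\Delta V=-\min\Delta V$.

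*A forbidden waveform.* Let $v=0.8\cos\theta+\rho\cos3\theta$ with $0\le\rho\le0.04$, so that $\max|v|<V_s$. All nonzero Taylor coefficients of $\varphi$ beyond the linear one are negative, and all Fourier coefficients of $v$ are nonnegative. Therefore

$$
\varphi(v)_3\le K\Big(v_3-\frac{v_1^3}{4V_s^2}\Big)=K\Big(\frac\rho2-0.02\Big)\le0 .
$$

For $0<\rho\le0.04$, condition (11) fails at $k=3$, and the waveform is not realizable by passive networks of any order.

At $\rho=0$ we have $\varphi(v)_1/v_1\ge K/\sqrt2>1$ and $\varphi(v)_3<0$. By continuity, the waveform is realizable for every sufficiently small $\rho\le0$. Thus the controller can flatten the peaks of this sinusoid with a small third harmonic, but cannot sharpen them in the same way.

## VIII. Conclusions

We have characterized the waveforms that a cross coupled pair with a passive network can generate as stable oscillations, for linear and nonlinear plants whose forced response is exponentially stable. For polynomial waveforms and non-saturating Lipschitz waveforms, the test is one power inequality per harmonic. Other waveforms are characterized by approximation.

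Several questions remain open. The construction gives no bound on the order or the quality factors of the network. Exponential stability makes the oscillation persist under small perturbations, but we have not quantified this margin or the basin of attraction, and we do not claim that the oscillation starts from rest. Finally, motions that are unstable under a prescribed voltage, such as many walking gaits, are not covered.
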